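# On Decentralized Tracking with ADMM in the Absence of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized alternating direction method of multipliers (ADMM), run with one iteration per time step on convex problems driven by a stationary Markov process. We show that its residual can be controlled without any curvature. What matters is a constant $K$ that measures the asymmetry of the costs about the solution. It is zero for least squares of any rank, and depends only on the degree for convex polynomials. For a reversible process, the long-run mean square residual is at most $1+K$ times the mean square one-step change of the solution, on every graph and for every step-size. The factor $1+K$ is sharp, and for general convex costs ADMM can fail however slowly the problem varies. For quadratic costs we find the exact worst case over all curvature patterns, for every graph, every finite irreducible chain and every solution map. Finally, curvature that is present only on average over nodes and time gives a bounded mean square deviation. For bounded $K$, this deviation is nearly linear in the forgetting time of the algorithm.

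## I. Introduction

A network of $n$ nodes has to follow the solution of the time-varying problem

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x,\Theta_k),\tag{1}$$

where only node $i$ has access to the convex function $f_i$, and $\{\Theta_k\}$ is a Markov process. The nodes perform one ADMM iteration at each time $k$. Let $B$ be the root mean square change of the primal-dual solution in one step. We ask how the tracking error depends on $B$ and on the curvature of the $f_i$.

Most guarantees derive tracking from contraction. If the algorithm forgets its initial state in about $\tau$ steps, the triangle inequality gives a deviation of order $\tau B$. Bounds of this type hold under uniform curvature [2], under metric subregularity [3], and for affine contractions [4]. For deterministic drift they cannot be improved in general [5]. Maros and Jaldén [1], whose model we adopt, allow curvature to be lost. They require the process to return geometrically fast to a set on which all nodes are simultaneously smooth and strongly convex. All of these bounds blow up as the contraction disappears.

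Without contraction, Simonetto [6] bounds the average squared residual by $O(XB+B^2)$, where $X$ is an a priori bound on the iterates and $B$ bounds the drift uniformly. The constant $X$ is removed there only by assuming an inequality along the trajectory. The better deviation $\sqrt\tau B$ is known when the solution performs a zero-mean random walk [7]. That model does not cover (1), where one process moves both the solution and the curvature, so that the drift is correlated with the current error.

The difficulty already appears in the example that motivates [1],

$$f_i(x,\Theta_k)=\tfrac12|H_i^{(k)}x-b_i^{(k)}|^2,\tag{2}$$

with Gaussian autoregressive data. If some $H_i$ has fewer rows than columns, the good set of [1] is empty, and there is no uniform bound on the iterates.

We prove that for reversible processes the long-run mean square residual of (2) is at most $B^2$, whatever the matrices are. More generally, the curvature constants can be replaced by a single asymmetry constant (Theorem 1). We then determine the exact worst case for quadratic costs (Theorem 2) and show that the dependence on asymmetry is sharp (Theorem 3). Finally, we bound the mean square deviation under a much weaker curvature hypothesis than that of [1]. For reversible processes and bounded asymmetry, we reduce its order from $\tau^2$ to $\tau\log\tau$ (Theorem 4).

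Several ideas come from elsewhere. Conditioning on the current state is standard for Markov jump linear systems [8]. Our measure of drift is an $H_{-1}$ norm in the sense of Kipnis and Varadhan [9]. For zero costs and a reversible chain, Theorem 1 reduces to a form of Ball's Markov type inequality [10]. Conditions similar to our balance condition occur in Monge–Ampère theory [11]. Cooperative excitation is known for linear adaptive filters [12].

Section II sets up the problem. Section III states the results and proves Theorem 1. Section IV gives examples and Section V concludes. The remaining proofs are in the appendices.

## II. Problem Formulation

**Assumption 1.** The graph is undirected and connected, with $n\ge2$ nodes and $m$ edges.

We use the Douglas–Rachford form of ADMM [13]. Its state $w$ has a block $w_{ij}\in\mathbb R^p$ for each ordered pair of neighbours $i\sim j$. Write $|\cdot|$ for the Euclidean norm, and split $w$ into the orthogonal parts

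$$w^{\rm s}_{ij}=\tfrac12(w_{ij}+w_{ji}),\qquad w^{\rm a}_{ij}=\tfrac12(w_{ij}-w_{ji}).$$

We identify node variables $(x_i)$ with the vector $x_{ij}=x_i$, and denote the space of these vectors by $\mathcal X$. A *consensus vector* has all its blocks equal. A *circulation* is an antisymmetric vector $y$ with $\sum_{j\sim i}y_{ij}=0$ for all $i$.

**Algorithm 1** (ADMM with step-size $\rho>0$). At each time $k\ge1$:

1. Node $i$ computes $x_i=\arg\min_x\ f_i(x,\Theta_k)+\frac\rho2\sum_{j\sim i}|x-w_{ij}|^2$.
2. Node $i$ sends $x_i$ to its neighbours.
3. All blocks are updated simultaneously by $w_{ij}\leftarrow x_j+w^{\rm a}_{ij}$.

Here $w^{\rm s}$ is the usual edge variable and $-\rho w^{\rm a}$ is the multiplier. Up to scaling conventions, this is the algorithm of [1], and $|\cdot|$ is the primal-dual norm used there.

Write one iteration as $w_k=T_{\Theta_k}w_{k-1}$. Put $y=w-x$ and $\sigma_i=\sum_{j\sim i}y_{ij}$. Step 1 says that $\rho\sigma_i\in\partial f_i(x_i,\theta)$, and step 3 gives

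$$T_\theta w=x^{\rm s}+y^{\rm a},\qquad r:=w-T_\theta w=x^{\rm a}+y^{\rm s}.\tag{3}$$

The residual $r$ consists of the primal residual $x^{\rm a}$ and the scaled dual residual $y^{\rm s}$. Fixed points have the form $u=x^\star+y^\star$, where $x^\star$ is a consensus vector that solves (1) and $y^\star$ is antisymmetric. Let $\Delta$ denote the difference between the quantities produced by two states. By (3) and monotonicity of subdifferentials,

$$\begin{aligned}\langle\Delta r,\Delta T_\theta w\rangle&=\langle\Delta x,\Delta y\rangle=\sum_i\langle\Delta x_i,\Delta\sigma_i\rangle\ge0,\\ |\Delta w|^2-|\Delta T_\theta w|^2&=|\Delta r|^2+2\sum_i\langle\Delta x_i,\Delta\sigma_i\rangle.\end{aligned}\tag{4}$$

In particular, $T_\theta$ is nonexpansive. The equalities in (4) use only the linear relations (3) and $x\in\mathcal X$.

**Assumption 2.** The process $\{\Theta_k\}_{k\ge0}$ is a stationary Markov chain on a standard Borel space $\mathcal S$, with transition operator $P$ and marginal law $\pi$.

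We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|$ for the inner product and norm of vector-valued $L^2(\pi)$, and $\operatorname{Var}(g)=\|g-\mathbb Eg\|^2$. The adjoint of $P$ is $P^*g(\theta)=\mathbb E[g(\Theta_0)\mid\Theta_1=\theta]$. The chain is *reversible* if $P=P^*$.

**Assumption 3.** Each $f_i(\cdot,\theta)$ is closed, proper and convex, and $T_\theta w$ is measurable in $\theta$. There is a *solution map* $u\in L^2(\pi)$ with $T_\theta u(\theta)=u(\theta)$. The initial state $w_0$ is a square integrable function of $\Theta_0$.

Solutions need not be unique, and any solution map may be used. Put $u_k=u(\Theta_k)$, $e_k=w_k-u_k$ and $\epsilon_0^2=\mathbb E|e_0|^2$. We measure the quality of iteration $k$ by

$$d_k=|r_k|^2+2\beta_k,\qquad \beta_k=\sum_i\langle x_{i,k}-x^\star_k,\ \sigma_{i,k}-\sigma^\star_{i,k}\rangle\ge0.$$

The term $\rho\beta_k$ is the symmetrized Bregman distance to the solution. For (2) it equals $\sum_i|H_i^{(k)}(x_{i,k}-x^\star_k)|^2$. By (4),

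$$d_k=|w_{k-1}-u_k|^2-|e_k|^2.\tag{5}$$

**Definition 1** (Balanced costs). Let

$$D_{i,\theta}(z)=f_i(x^\star+z,\theta)-f_i(x^\star,\theta)-\rho\langle\sigma_i^\star,z\rangle,$$

where $x^\star$ and $\sigma_i^\star$ belong to $u(\theta)$. For $K\ge1$, the problem is *$K$-balanced* if

$$D_{i,\theta}(-z/K)\le D_{i,\theta}(z)\qquad\text{for all }i,\theta,z.$$

The problem is *quadratic* if every $f_i(\cdot,\theta)$ is a convex quadratic function plus the indicator of an affine subspace. By convention, quadratic problems are $0$-balanced.

Balance restricts the shape of the level sets and not their size. It allows curvature that is zero in some directions and infinite in others.

**Lemma 1.** *The inequality $D(-z/K)\le D(z)$ is preserved by sums and linear substitutions. It holds in the following cases:*

- *for indicators of affine subspaces, with $K=1$;*
- *when $\mu z^THz\le D(z)\le Lz^THz$ for some $\mu>0$ and some $H\succeq0$ of any rank, with $K=\sqrt{L/\mu}$;*
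- *for convex polynomials of degree at most $q$, with $K=2q^2$;*
- *for the losses $\|Hx-b\|_q^q$ with $1<q<\infty$, with $K$ depending only on $q$.*

The proof is in Appendix A.

**Definition 2** (Drift). For $g\in L^2(\pi)$, let

$$B(g)^2=\mathbb E|g(\Theta_1)-g(\Theta_0)|^2=2\langle g,g-Pg\rangle_\pi,$$

and define

$$B_*(u)=\sup\{2\langle g,u-Pu\rangle_\pi:\ B(g)\le1\}.\tag{6}$$

Jensen's inequality gives $\|g-P^*g\|\le B(g)$. Hence

$$B(u)^2\le B_*(u)^2\le4\operatorname{Var}(u).$$

For a reversible chain, $2\langle g,u-Pu\rangle_\pi$ is the expected inner product of the increments of $g$ and $u$. In that case $B_*(u)=B(u)$.

The last assumption is used only in Theorem 4.

**Assumption 4** (Cooperative excitation). The chain is irreducible, aperiodic and geometrically ergodic. There are measurable matrices $0\preceq M_i(\theta)\preceq I$ such that $f_i(x,\theta)-\frac12x^TM_i(\theta)x$ is convex and $\sum_i\mathbb E M_i(\Theta_0)\succ0$. For each $i$, the function $f_i(\cdot,\Theta_0)$ has a Lipschitz gradient with positive probability.

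This allows problems in which no $f_i$, and not even their sum, is ever strongly convex. The nodes also need never be smooth at the same time.

## III. Main Results and Proof

Assumptions 1–3 are in force throughout. Given an integer $N\ge1$, let $J$ be independent of the chain, with

$$\mathbb P(J=k)=\tfrac1N\big(1-\tfrac1N\big)^{k-1},\qquad k\ge1.$$

Thus $\mathbb E d_J$ is a time average over a horizon $N$. It controls the uniform average, since $\frac1N\sum_{k\le N}\mathbb E d_k\le3\,\mathbb E d_J$.

**Theorem 1.** *If the problem is $K$-balanced, then for every $\rho>0$ and every $N\ge1$,*

$$\mathbb E d_J+\frac1N\mathbb E|e_J|^2\le\Big(\sqrt{1+K}\,B_*(u)+\frac{2\epsilon_0}{\sqrt N}\Big)^2.\tag{7}$$

*In particular, for a reversible chain,*

$$\limsup_{N\to\infty}\mathbb E d_J\le(1+K)\,\mathbb E|u_1-u_0|^2.$$

No curvature constant, mixing time or bound on the iterates appears. The graph and the step-size enter the bound only through $u$.

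The theorem also improves the contractive theory. Suppose that each iteration divides the squared distance to the current solution by at least $1+\delta$, as in [2]. Then $d_k\ge\delta|e_k|^2$ by (5). For reversible chains, the long-run mean square deviation is therefore at most $(1+K)B(u)^2/\delta$. The contraction argument gives about $4B(u)^2/\delta^2$ for small $\delta$.

For quadratic problems we can remove the time average and compute the worst case. For $g\in L^2(\pi)$, put

$$x^g=g^{\rm s}+(P^*g-g)^{\rm a}.$$

Let $\mathcal G$ be the space of those $g$ for which $x^g$ takes values in $\mathcal X$. Let $B_{\mathcal G}(u)\le B_*(u)$ be the supremum (6) restricted to $g\in\mathcal G$.

**Theorem 2.**

(i) *Suppose that the problem is quadratic and that the chain satisfies a Poincaré inequality: $\operatorname{Var}(g)\le C\,B(g)^2$ for some $C$ and all $g$. Then $\lim_k\mathbb E d_k$ exists, does not depend on $w_0$, and is at most $B_{\mathcal G}(u)^2$.*

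(ii) *Fix any graph, step-size and finite irreducible chain. Fix any map $u=x^\star+y^\star$, with $x^\star(\theta)$ a consensus vector and $y^\star(\theta)$ antisymmetric. Then*

$$\sup\ \lim_{k\to\infty}\mathbb E|r_k|^2=B_{\mathcal G}(u)^2,$$

*where the supremum is over all quadratic problems on $\mathbb R^{p+1}$ that have the solution map $(u,0)$.*

(iii) *If the graph is a single edge, or if $y^\star$ is constant, then $B_{\mathcal G}(u)=B_*(u)$.*

So $B_*$ is the correct measure of drift for irreversible chains. The next theorem shows that the factor $1+K$ is also correct.

**Theorem 3.** *Consider two nodes with $\rho=1$ and finite-valued convex costs on $\mathbb R^4$. Let $\varepsilon>0$.*

(i) *For every $K\ge1$ there are a symmetric two-state chain, a $K$-balanced problem and an initial state such that*
$$\lim_k\mathbb E d_k\ge(1+K-\varepsilon)B(u)^2,\qquad B(u)>0.$$

(ii) *Take any ergodic chain and any measurable $v:\mathcal S\to[-1,1]$. There are a problem, whose solution map is $v(\theta)$ times a fixed nonzero vector, and an initial state such that*
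$$\liminf_k\mathbb E|r_k|^2\ge(4-\varepsilon)\operatorname{Var}(u).$$

*Conversely, every convex problem on every graph satisfies $\limsup_N\mathbb E d_J\le4\operatorname{Var}(u)$.*

For general convex costs, the worst case therefore does not improve when the chain slows down.

We finally turn to the deviation $e_k$, which is the quantity studied in [1]. Let $\mathcal H_0$ be the orthogonal complement of the circulations. By (3), residuals lie in $\mathcal H_0$, so $T_\theta$ preserves $\mathcal H_0$. Adding a circulation to $w$ changes neither $x$ nor $r$. We may therefore take $u$ and $w_0$ with values in $\mathcal H_0$, and we do so in Theorem 4. Let $L_j$ be the Lipschitz constant of $T_{\Theta_j}\circ\dots\circ T_{\Theta_1}$ on $\mathcal H_0$, and let $B_4^4=\mathbb E|u_1-u_0|^4$.

**Theorem 4.** *Under Assumption 4, for every $\rho>0$ there are $C,\tau\ge1$ such that*

$$(\mathbb E L_j^4)^{1/4}\le Ce^{-j/\tau}\qquad\text{for all }j\ge1.\tag{8}$$

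*Whenever (8) holds, $\limsup_k\mathbb E|e_k|^2\le C^2\tau^2B_4^2$. If the problem is also $K$-balanced, then*

$$\limsup_{k\to\infty}\mathbb E|e_k|^2\le10(1+K)\big\lceil\tau\log(2C\tau)\big\rceil B_*(u)^2+B_4^2.\tag{9}$$

Theorems 2, 3 and 4 are proved in Appendices B, C and D.

### A. Proof of Theorem 1

Balance is used only through the following lemma.

**Lemma 2.** *Let $D$ be one of the functions $D_{i,\theta}$ of a $K$-balanced problem. If $Z$ and $Y$ are square integrable random vectors with $Y\in\partial D(Z)$, then*

$$\langle\mathbb EZ,\mathbb EY\rangle\ge-K\,\mathbb E\langle Z,Y\rangle.$$

*Proof.* If $K=0$, the graph of $\partial D$ is a linear subspace. It then contains $(\mathbb EZ,\mathbb EY)$ and $(0,0)$, and monotonicity gives the claim.

If $K\ge1$, let $Z'$ be a copy of $Z$ that is independent of $Y$, and let $D^*$ be the convex conjugate of $D$. Fenchel's inequality gives

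$$-\langle Y,Z'\rangle/K\le D^*(Y)+D(-Z'/K)\le D^*(Y)+D(Z').$$

Both $D$ and $D^*$ are nonnegative, and $D(Z)+D^*(Y)=\langle Z,Y\rangle$. Taking expectations proves the lemma. ∎

The proof compares two energy balances. The first shows that the drift supplies energy only through the conditional mean of the iterate given the state of the chain. The second shows that this conditional mean varies slowly along the chain.

Nonexpansiveness gives $(\mathbb E|e_k|^2)^{1/2}\le\epsilon_0+kB(u)$, so all expectations below are finite. Let $X$ be the left side of (7), and put $\epsilon=\epsilon_0/\sqrt N$. Define

$$g(\theta)=\mathbb E[w_{J-1}\mid\Theta_{J-1}=\theta],\qquad g^+(\theta)=\mathbb E[w_J\mid\Theta_J=\theta].$$

Put $h=g^+-u$ and $h_0=w_0-u$, so that $\|h_0\|=\epsilon_0$.

The index $J-1$ equals $0$ with probability $1/N$, and otherwise has the law of $J$. By stationarity,

$$g-u=\big(1-\tfrac1N\big)h+\tfrac1Nh_0,\qquad g^+-g=\tfrac1N(h-h_0),\tag{10}$$

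and $\mathbb E|e_{J-1}|^2=\epsilon^2+(1-\frac1N)\mathbb E|e_J|^2$.

*First balance.* Since $\mathbb E|u_k|^2$ is constant, the Markov property gives

$$\mathbb E|w_{k-1}-u_k|^2=\mathbb E|e_{k-1}|^2+2\,\mathbb E\langle w_{k-1},(u-Pu)(\Theta_{k-1})\rangle.\tag{11}$$

Average over $k=J$ and use (5). With $s=B(g)$, we obtain

$$X=\epsilon^2+2\langle g,u-Pu\rangle_\pi\le\epsilon^2+sB_*(u).\tag{12}$$

*Second balance.* The Markov property also gives $\mathbb E[w_{J-1}\mid\Theta_J]=P^*g(\Theta_J)$. Given $\Theta_J$, the conditional means of $r_J$ and $e_J$ are therefore $P^*g-g^+$ and $h$.

Denote conditional means given $\Theta_J=\theta$ by bars. They satisfy the linear relations (3), so

$$\langle(P^*g-g^+)(\theta),h(\theta)\rangle=\sum_i\langle\bar x_i-x^\star,\ \bar\sigma_i-\sigma_i^\star\rangle.$$

Apply Lemma 2 at each node, under the conditional law, and integrate over $\theta$. Since $2\,\mathbb E\beta_J\le X$,

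$$\langle g^+-P^*g,h\rangle_\pi\le K\,\mathbb E\beta_J\le KX/2.$$

By (10), the left side equals $\langle g-P^*g,h\rangle_\pi+\frac1N\langle h-h_0,h\rangle_\pi$. Also $\langle h-h_0,h\rangle_\pi\ge-\|h_0\|^2/4$. Hence

$$\langle g-P^*g,h\rangle_\pi\le KX/2+\epsilon^2/4.$$

Now use the first identity in (10), together with $\|g-P^*g\|\le s$ and $\|h_0\|/N\le\epsilon$:

$$\langle g-P^*g,\ g-u\rangle_\pi\le KX/2+\epsilon^2/4+s\epsilon.$$

By (12), the left side equals $s^2/2-(X-\epsilon^2)/2$. Thus $s^2\le(1+K)X+2s\epsilon$, and so

$$s\le\sqrt{(1+K)X}+2\epsilon.\tag{13}$$

*Conclusion.* Put $a=\sqrt{1+K}\,B_*(u)$. Substituting (13) into (12) gives $X\le a\sqrt X+2a\epsilon+\epsilon^2$. If $\sqrt X>a+2\epsilon$, then $X-a\sqrt X>2\epsilon(a+2\epsilon)$, which is a contradiction. This proves (7). ∎

## IV. Examples

*Autoregressive least squares.* In (2), let all data entries be independent stationary Gaussian AR(1) processes with mean zero, unit variance and one-step correlation $1-\epsilon\in(0,1)$. This chain is reversible and satisfies a Poincaré inequality. Suppose that the stacked matrix $H$ has $M$ rows, with $|M-p|\ge4$. Take the minimum-norm solution $x^\star=H^\dagger b$ and the minimum-norm $y^\star$.

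The map $u$ is smooth outside a set of codimension at least five. Both $u$ and $\nabla_\theta u$ are bounded by a polynomial in $|\theta|$ times $1+s_{\min}(H)^{-2}$, where $s_{\min}$ is the least singular value. Since $\mathbb P(s_{\min}\le t)=O(t^{|M-p|+1})$ [14], both are square integrable. The Hermite expansion and the inequality $1-(1-\epsilon)^j\le\epsilon j$ give $B(u)^2\le2\epsilon\,\mathbb E|\nabla_\theta u|^2$. By Theorem 2,

$$\lim_k\mathbb E d_k\le2\epsilon\,\mathbb E|\nabla_\theta u|^2=O(\epsilon).$$

This includes the case $M\le p-4$, in which even the total cost is never strongly convex.

*Optimality among decentralized methods.* Let the chain be reversible with nonnegative spectrum, and let $u=x^\star$ be any consensus-valued map in $L^2(\pi)$. Choose a cut that contains at least $m/2$ edges. Give the nodes on one side the constraint $x=x^\star(\theta)$, and give the others zero cost.

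Consider any method in which each node outputs a locally feasible point before it hears about the other nodes' current data, as in ADMM. Allow the nodes to know the whole past. Regarding $x^\star$ as $\mathbb R^p$-valued, we have

$$\mathbb E|x_k^{\rm a}|^2\ge\frac m4\,\mathbb E|x^\star(\Theta_1)-Px^\star(\Theta_0)|^2\ge\frac m4\langle x^\star,x^\star-Px^\star\rangle_\pi=\frac{B(u)^2}{16}.$$

For each such chain and solution map, ADMM with any step-size is therefore within a factor $16$ of the best worst-case residual on quadratic problems.

*An irreversible chain.* Let the chain rotate deterministically through $q\ge3$ states, and let $u=x^\star$ rotate with it on a circle. Then $B(u)^2=4\sin^2(\pi/q)\operatorname{Var}(u)$. Solving $g-P^*g=u-\mathbb Eu$ shows that $B_*(u)^2=4\operatorname{Var}(u)$. By Theorem 2, the one-step drift alone does not control the residual for irreversible chains.

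## V. Conclusion and Further Work

In a Markov environment, the residual of ADMM is controlled by the drift $B_*$ and by the asymmetry of the costs, and both dependences are sharp. Curvature is needed only to pass from the residual to the deviation. For that purpose it may be spread over nodes and over time.

The results cover time-varying affine constraints, which answers part of a question raised in [1]. Active inequality constraints are in general not balanced, and Theorem 3 shows that no extension to all convex costs is possible. We have not made the constants in (8) explicit, and we do not know whether the logarithm in (9) is needed.

## Appendix A: Proof of Lemma 1

The closure properties and the first two cases follow directly from the definition.

For a convex polynomial, put $\psi(t)=D(tz)$. Then $\psi(0)=\psi'(0)=0$, and $0\le\psi\le\psi(1)$ on $[0,1]$. Markov's inequality for polynomials of degree at most $q$ states that $\max_{[0,1]}|\psi'|\le2q^2\max_{[0,1]}|\psi|$. Iterating it gives $|\psi^{(j)}(0)|\le(2q^2)^j\psi(1)$. Therefore

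$$\psi\big(-1/(2q^2)\big)\le\psi(1)\sum_{j\ge2}1/j!\le\psi(1).$$

For the last case it suffices to treat $|t|^q$. Its Bregman divergence at a point $a$ is comparable to $\chi(z)=z^2(|a|+|z|)^{q-2}$, with constants that depend only on $q$. Indeed, by homogeneity one may take $a\in\{0,1\}$, and the ratio of the two functions is positive and continuous, with finite positive limits at $0$ and $\pm\infty$. Since $\chi(-z/K)\le K^{-\min(q,2)}\chi(z)$, a large enough $K$ works. ∎

## Appendix B: Proof of Theorem 2

For a quadratic problem, $T_\theta w=u(\theta)+A_\theta(w-u(\theta))$, where $A_\theta$ is linear. By (4), $\langle z-A_\theta z,A_\theta z\rangle\ge0$ for all $z$. Write $A_k=A_{\Theta_k}$.

### Part (i)

We first find $g\in L^2(\pi)$ with

$$g(\theta)=T_\theta\big(P^*g(\theta)\big).\tag{14}$$

For any $g$, let $\Lambda g=g-A_\theta P^*g$. Then $\langle P^*g-g+\Lambda g,\ g-\Lambda g\rangle_\pi\ge0$, which implies $B(g)^2\le6\|\Lambda g\|\,\|g\|$. By the Poincaré inequality, $\Lambda$ is bounded below on the functions of mean zero. These have finite codimension, so $\Lambda$ has closed range. The affine map $g\mapsto g-T_\theta(P^*g)$ therefore has closed range too.

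In the proof of Theorem 1 we now have $g^+=T_\theta(P^*g)$, because $T_\theta$ is affine. By (7), $\|h\|^2=O(N)$, so (10) gives $\|g^+-g\|\to0$ as $N\to\infty$. Hence the closed range contains $0$, and (14) has a solution.

Fix a solution $g$, and put $a=2\langle g,u-Pu\rangle_\pi$. By (3), $g\in\mathcal G$. By (4), $\langle P^*g-g,g-u\rangle_\pi\ge0$, that is, $B(g)^2\le a$. Since $a\le B_{\mathcal G}(u)B(g)$, we get $a\le B_{\mathcal G}(u)^2$.

Start the algorithm at $w_0=g(\Theta_0)$, and let $\xi_j=g(\Theta_{j-1})-P^*g(\Theta_j)$. By (14),

$$w_k-g(\Theta_k)=\sum_{j=1}^kA_k\cdots A_j\xi_j.$$

The Markov property of the reversed chain gives $\mathbb E[\xi_j\mid\Theta_j,\Theta_{j+1},\dots]=0$. So the summands are orthogonal, and $\mathbb E[w_k\mid\Theta_k]=g(\Theta_k)$. By stationarity,

$$\mathbb E|e_k|^2=\|g-u\|^2+\sum_{j=1}^k\mathbb E|A_j\cdots A_1\xi_1|^2.$$

Equations (5) and (11) now give

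$$\mathbb E d_k=a-\mathbb E|A_k\cdots A_1\xi_1|^2.\tag{15}$$

This is nondecreasing in $k$ and at most $a$. The same orthogonal expansion shows that $\mathbb E|r_k|^2$ is nondecreasing, so it also converges.

Finally, $d_k=Q_k(w_{k-1}-u_k)$ for the nonnegative quadratic form $Q_k(z)=|z|^2-|A_kz|^2$. Two runs with different initial states satisfy

$$\sum_k|\Delta r_k|^2\le\sum_kQ_k(\Delta w_{k-1})\le|\Delta w_0|^2.$$

By the triangle inequality, both limits are the same for every initial state.

### Part (ii)

Finite irreducible chains satisfy a Poincaré inequality, so the upper bound follows from (i).

For such chains the last term of (15) tends to zero. To see this, let $\mathcal F=\bigcap_\theta\ker(I-A_\theta)$. A nonexpansive matrix has the same fixed vectors as its transpose, so the range of each $I-A_\theta$ is orthogonal to $\mathcal F$. By (14), the $\mathcal F$-component of $g$ is $P^*$-invariant, and hence constant. It follows that $z_k=A_k\cdots A_1\xi_1$ lies in $\mathcal F^\perp$.

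By (4), $|z_k|$ is nonincreasing and $z_k-z_{k-1}\to0$. Almost surely, some fixed finite path that visits every state occurs infinitely often. Any cluster point of $z_k$ along the starting times of this path is fixed by every $A_\theta$, and so is zero. Thus $z_k\to0$, and bounded convergence gives

$$\lim_k\mathbb E d_k=2\langle g,u-Pu\rangle_\pi.\tag{16}$$

It remains to construct a problem for which a nearly optimal $g$ solves (14). For $g\in\mathcal G$, put $y^g=P^*g-x^g$ and $\sigma^g_i=\sum_{j\sim i}y^g_{ij}$. Then

$$g=(x^g)^{\rm s}+(y^g)^{\rm a},\qquad P^*g-g=(x^g)^{\rm a}+(y^g)^{\rm s},\tag{17}$$

which are the relations (3). Let $\mathcal G_1$ be the space $\mathcal G$ for $p=1$.

**Lemma 3.** *The linear map $\varphi\mapsto(\sigma_i^\varphi(\theta))_{i,\theta}$ sends $\mathcal G_1$ onto the hyperplane $\{\sigma:\sum_i\mathbb E\sigma_i=0\}$ of $\mathbb R^{n|\mathcal S|}$.*

*Proof.* By (17), $\sum_i\sigma_i^\varphi$ is the sum of the entries of $P^*\varphi-\varphi$, which has mean zero. So the range lies in the hyperplane.

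An element of $\mathcal G_1$ is given by a map $x:\mathcal S\to\mathcal X$ and a solution of $(P^*-I)\varphi^{\rm a}=x^{\rm a}$, with $\varphi^{\rm s}=x^{\rm s}$. This equation is solvable exactly when all the means $\mathbb Ex_i$ are equal. Its solution is then unique up to an antisymmetric constant. Hence $\dim\mathcal G_1=n|\mathcal S|-(n-1)+m$.

If $\sigma^\varphi=0$, then $0=\langle x^\varphi,y^\varphi\rangle_\pi=-B(\varphi)^2/2$, so $\varphi$ is constant. Then $\varphi^{\rm s}$ is a consensus vector and $\varphi^{\rm a}$ is a circulation. The kernel therefore has dimension at most $1+(m-n+1)$, and the range has dimension at least $n|\mathcal S|-1$. ∎

We may assume that $B_{\mathcal G}=B_{\mathcal G}(u)>0$. Scale a maximizer $g\in\mathcal G$ so that

$$B(g)^2=2\langle g,u-Pu\rangle_\pi=B_{\mathcal G}^2.$$

Add one coordinate to each block by setting

$$\hat g=(cg,\ R\mathbf 1+\varphi/R),$$

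where $c\in\mathbb R$, $R>0$ and $\varphi\in\mathcal G_1$. Put $\hat x^\star=(x^\star,0)$ and $\hat\sigma^\star_i=(\sigma_i^\star,0)$. We want

$$\langle x_i^{\hat g}-\hat x^\star,\ \sigma_i^{\hat g}-\hat\sigma_i^\star\rangle=0\qquad\text{for all }i,\theta.\tag{18}$$

Written out, these equations are

$$\Phi_i(c,\theta)+\big(1+R^{-2}x_i^\varphi(\theta)\big)\sigma_i^\varphi(\theta)=0,\qquad\Phi_i=\langle cx_i^g-x^\star,\ c\sigma_i^g-\sigma_i^\star\rangle.$$

By (17),

$$\sum_i\mathbb E\Phi_i=\langle c(P^*g-g),\ cg-u\rangle_\pi=\tfrac12c(1-c)B_{\mathcal G}^2.$$

At $c=1$ and $R^{-2}=0$, Lemma 3 therefore provides a solution $\varphi$. At that point the derivative of the system with respect to $(c,\varphi)$ is onto. Indeed, $\varphi$ supplies the hyperplane of Lemma 3, and the derivative in $c$ lies outside it. By the implicit function theorem, (18) is solvable for all large $R$, with $c\to1$.

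Let $\nu_i(\theta)=\sigma_i^{\hat g}-\hat\sigma_i^\star$, and define

$$f_i(x,\theta)=\begin{cases}\rho\langle\hat\sigma_i^\star,x\rangle,&\langle\nu_i,x-\hat x^\star\rangle=0,\\+\infty,&\text{otherwise}.\end{cases}$$

At every feasible point, the subdifferential is $\rho\hat\sigma^\star_i+\mathbb R\nu_i$. Hence $(u,0)$ is a solution map, and $\beta_k=0$ for all $k$. By (18), $x_i^{\hat g}$ is feasible and $\rho\sigma_i^{\hat g}$ is a subgradient there. So $\hat g$ solves (14), and (16) gives $\lim_k\mathbb E|r_k|^2=cB_{\mathcal G}^2$. Let $R\to\infty$.

### Part (iii)

On a single edge, $\mathcal X$ is the whole space. If $y^\star$ is constant, then $u-Pu$ is consensus-valued. Projecting $g$ onto the consensus vectors then preserves $\langle g,u-Pu\rangle_\pi$, does not increase $B(g)$, and gives an element of $\mathcal G$. ∎

## Appendix C: Proof of Theorem 3

We first design an iteration on an arc of a large ellipse, and then realize it as ADMM.

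### The planar iteration

Fix $v:\mathcal S\to[-1,1]$, $\eta\in(0,1)$ and $c\ge1/2$. Put

$$\lambda=\frac c{c+\eta},\qquad\gamma=c-\frac{1-\eta}2>0.$$

For $\zeta\in[-1,1]$ and large $R$, let

$$\omega(\zeta)=\big(\zeta/\eta,\ t(\zeta)\big),\qquad t(\zeta)=\sqrt{R^2-(1-\eta)\zeta^2/\eta^2}.$$

For a given $\theta$, put $v=v(\theta)$, $o=(v,0)$ and $\zeta^+=\lambda\zeta+(1-\lambda)v$. Define

$$a=\omega(\zeta)-\omega(\zeta^+),\qquad z=\omega(\zeta^+)-o,\qquad\beta=\langle a,z\rangle.$$

The first coordinate of $a$ is $\varrho=(\zeta-v)/(c+\eta)$, and $\zeta^+-v=c\varrho$. Write $t=t(\zeta)$ and $t^+=t(\zeta^+)$. Using $2(t-t^+)t^+=t^2-(t^+)^2-(t-t^+)^2$, we find

$$\beta=\gamma\varrho^2-\tfrac12(t-t^+)^2,\qquad|a|^2+2\beta=(2c+\eta)\varrho^2.\tag{19}$$

The function $t(\cdot)$ has Lipschitz constant $O(1/R)$. For two values $\zeta,\zeta'$ and the same $\theta$, it follows that

$$\beta=\big(\gamma+O(R^{-2})\big)\varrho^2,\qquad\langle a-a',z-z'\rangle=\big(c/\eta+O(R^{-2})\big)(\varrho-\varrho')^2,\tag{20}$$

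uniformly in $\zeta,\zeta',\theta$. For large $R$, both quantities are nonnegative.

### A convex function

Let $\Gamma_\theta$ consist of $(0,0)$ and all the pairs $(z,a)$. Consider its Fitzpatrick function [15] on $\mathbb R^2\times\mathbb R^2$,

$$F(\tilde z,\tilde a)=\sup_{(z,a)\in\Gamma_\theta}\big[\langle a,\tilde z\rangle+\langle z,\tilde a\rangle-\langle a,z\rangle\big].$$

It is finite, convex and nonnegative. At $(z',a')\in\Gamma_\theta$, the bracket equals $\beta'-\langle a-a',z-z'\rangle$. Hence

$$F(z,a)=\beta\quad\text{and}\quad(a,z)\in\partial F(z,a)\qquad\text{for }(z,a)\in\Gamma_\theta.\tag{21}$$

For part (ii), take $D=F$.

For part (i), let $v$ take the values $\pm1$. Choose $\eta>1/(1+K)$, and then choose $c$ so large that $c/(\eta\gamma)<1+K$. For fixed $\theta$, the numbers $\varrho$ do not change sign, so $(\varrho-\varrho')^2\le\varrho^2+\varrho'^2$. For large $R$, (20) therefore gives

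$$\langle a-a',z-z'\rangle\le(1+K)(\beta+\beta')\qquad\text{on }\Gamma_\theta.$$

This inequality is immediate when one of the two points is $(0,0)$. It implies that $F(-(z',a')/K)\le\beta'$ on $\Gamma_\theta$. Now put

$$D(\cdot)=\max\{F(\cdot),\ F(-\cdot/K)\}.$$

Then $D\ge F$, with equality on $\Gamma_\theta$, so $D$ also satisfies (21). Convexity and $F(0)=0$ give $F(\cdot/K^2)\le F$. Consequently $D(-\cdot/K)\le D$.

### Realization by ADMM

On $\mathbb R^2\times\mathbb R^2$, define

$$f_1(x,\theta)=D\big(x-(o,0)\big)+\langle(0,o),x\rangle,\qquad f_2\big((x',x''),\theta\big)=f_1\big((x',-x''),\theta\big).$$

For $\omega\in\mathbb R^2$, let $\iota(\omega)$ be the state with $w_{12}=(\omega,\omega)$ and $w_{21}=(\omega,-\omega)$. Note that $|\iota(\omega)|^2=4|\omega|^2$.

Start from $\iota(\omega(\zeta))$, and write $\omega^+=\omega(\zeta^+)$. By (21), step 1 returns $x_1=(\omega^+,a)$ and $x_2=(\omega^+,-a)$. Step 3 then produces $\iota(\omega^+)$. The same calculation with $(z,a)=(0,0)$ shows that $u=\iota(o)$ is a solution map. Its Bregman functions are $D$ and a reflection of $D$, so in part (i) the problem is $K$-balanced.

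Start at $\iota(\omega(\zeta_0))$ with $\zeta_0=v(\Theta_0)$. This state is an exact solution of the problem at time $0$, although it differs from $u_0$. With $v_k=v(\Theta_k)$, we have $\zeta_k=\lambda\zeta_{k-1}+(1-\lambda)v_k$. By (19),

$$d_k=\frac{4(2c+\eta)}{(c+\eta)^2}(\zeta_{k-1}-v_k)^2,\qquad|r_k|^2\ge\frac4{(c+\eta)^2}(\zeta_{k-1}-v_k)^2.$$

For (i), take the symmetric two-state chain with $\mathbb E v_0v_j=s^j$, where $0<s<1$. Summing geometric series gives

$$\lim_k\mathbb E(\zeta_{k-1}-v_k)^2=\frac{2(1-s)}{(1+\lambda)(1-\lambda s)}.$$

Since $B(u)^2=8(1-s)$, we obtain

$$\lim_k\mathbb E d_k=\frac{B(u)^2}{\eta+c(1-s)}.$$

Choosing $\eta$ close to $1/(1+K)$, and then $s$ close to $1$, proves (i).

For (ii), take $c=1/2$. By the mean ergodic theorem, $\limsup_k\mathbb E(\zeta_k-\mathbb Ev)^2\to0$ as $\eta\to0$. Our lower bound on $\liminf_k\mathbb E|r_k|^2$ therefore tends to $16\operatorname{Var}(v)=4\operatorname{Var}(u)$.

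For the converse, let $\bar u=\mathbb Eu$. By (5),

$$d_k=|w_{k-1}-\bar u|^2-|w_k-\bar u|^2-2\langle r_k,u_k-\bar u\rangle.$$

Hence $\mathbb E d_J\le\frac1N\mathbb E|w_0-\bar u|^2+2\sqrt{\mathbb E d_J\operatorname{Var}(u)}$. Let $N\to\infty$. ∎

## Appendix D: Proof of Theorem 4

### Forgetting

Call a window of $\ell$ consecutive times *good* if two conditions hold:

- $\sum_{k,i}M_i(\Theta_k)\succeq I$, where $k$ runs over the window;
- each node has an $L$-Lipschitz gradient at some time in the window.

By Assumption 4 and the ergodic theorem, we can fix $L$ and $\ell$ so that a window is good with probability at least $1/2$.

We claim that ADMM contracts uniformly over a good window, say $\{1,\dots,\ell\}$. Take two runs with $\Delta w_0\in\mathcal H_0$, and put $\eta^2=|\Delta w_0|^2-|\Delta w_\ell|^2$. By (4),

$$\eta^2=\sum_{k=1}^\ell\Big(|\Delta r_k|^2+2\sum_i\langle\Delta x_{i,k},\Delta\sigma_{i,k}\rangle\Big).$$

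The implied constants below depend only on $\ell$, $L$, $\rho$ and the graph.

Every $\Delta r_k$ is $O(\eta)$, so $\Delta w_k=\Delta w_0+O(\eta)$. By (3),

$$\Delta x_k=\Delta w_0^{\rm s}+O(\eta),\qquad\Delta y_k=\Delta w_0^{\rm a}+O(\eta),\qquad\Delta x_k^{\rm a}=O(\eta).$$

Since the graph is connected, there is $c\in\mathbb R^p$ with $\Delta x_{i,k}=c+O(\eta)$ for all $i$ and $k$.

The convexity condition in Assumption 4 gives

$$\Delta x_{i,k}^TM_i(\Theta_k)\Delta x_{i,k}\le\rho\langle\Delta x_{i,k},\Delta\sigma_{i,k}\rangle.$$

Summing over the good window yields $|c|^2=O(\eta^2)$. Thus $\Delta w_0^{\rm s}=O(\eta)$.

At a time when node $i$ has an $L$-Lipschitz gradient, cocoercivity gives

$$\rho|\Delta\sigma_{i,k}|^2\le L\langle\Delta x_{i,k},\Delta\sigma_{i,k}\rangle=O(\eta^2).$$

So all node sums of $\Delta w_0^{\rm a}$ are $O(\eta)$. The node-sum map is injective on the antisymmetric vectors of $\mathcal H_0$, and therefore $\Delta w_0^{\rm a}=O(\eta)$. We conclude that $|\Delta w_0|=O(\eta)$, which proves the claim with some contraction factor $q<1$.

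We now use the concentration theorem of Dedecker and Gouëzel [16]. For a stationary, irreducible, aperiodic and geometrically ergodic chain, it gives a constant $M_0$ with the following property. If $\Psi(\Theta_1,\dots,\Theta_k)$ changes by at most $1$ when one argument is changed, then

$$\mathbb P(|\Psi-\mathbb E\Psi|>t)\le2e^{-t^2/(M_0k)}.$$

Apply this to the number of good windows among the first $j$ disjoint windows. Its mean is at least $j/2$, so

$$\mathbb E L_{j\ell}^4\le q^j+2e^{-j/(16M_0\ell)}.$$

Since $L_j\le1$ and $L_j$ is nonincreasing in $j$, this proves (8).

### Deviation

Assume (8) and $B_4<\infty$. Let $w_k^{(j)}$ be the run started from $u_j$ at time $j$. Because $T_{\Theta_j}u_j=u_j$, the states $w_k^{(j-1)}$ and $w_k^{(j)}$ are the images of $u_{j-1}$ and $u_j$ under $T_{\Theta_k}\circ\dots\circ T_{\Theta_j}$. The Cauchy–Schwarz inequality and (8) give

$$\big(\mathbb E|w_k^{(j-1)}-w_k^{(j)}|^2\big)^{1/2}\le CB_4e^{-(k-j+1)/\tau}.$$

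Also $|w_k-w_k^{(0)}|\le L_k|e_0|$, which tends to zero in $L^2$ by dominated convergence.

Put $E_l=\mathbb E|w_l^{(0)}-u_l|^2$. Summing over $1\le j\le k-l$ and using stationarity gives, for every $l\ge0$,

$$\limsup_k\big(\mathbb E|e_k|^2\big)^{1/2}\le\sqrt{E_l}+C\tau e^{-l/\tau}B_4.\tag{22}$$

The choice $l=0$ gives the first bound of the theorem.

For a balanced problem, take $N=\lceil\tau\log(2C\tau)\rceil$. Theorem 1 with $\epsilon_0=0$ gives

$$\sum_l\mathbb P(J=l)E_l\le(1+K)NB_*(u)^2.$$

Since $\mathbb P(N\le J<2N)\ge e^{-1}(1-e^{-1})>1/5$, some $l\in[N,2N)$ satisfies $E_l\le5(1+K)NB_*(u)^2$. For this $l$, the last term of (22) is at most $B_4/2$. Squaring gives (9). ∎
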